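# PAIRWISE POORLY CONCAVE FAMILIES OF TRANSLATES AND AN EXTREMAL PROPERTY OF THE GAUSSIAN FUNCTION

Claude

*Autonomous unpublished manuscript*

*Abstract.* Let $g\not\equiv0$ be a nonnegative upper semicontinuous function on $\mathbb R^n$ whose translates by vectors of length at most $\sigma$ form a pairwise poorly concave family. We show that for $n\ge2$ the superlevel sets of $g$ are asymptotically at least as large in volume as those of $\exp(-|z|^2/2\sigma^2)$, as the level tends to zero. This Gaussian function satisfies the assumption, so the bound is sharp. No such bound holds for $n=1$. An application to pure optimal strategies in zero-sum games is given.

2020 *Mathematics Subject Classification*: 26B25, 52A40, 53E10, 91A05.

*Key words and phrases*: pairwise poorly concave family, translate, quasi-concavity, Gaussian function, curve shortening flow.

**1. Introduction.** A sum of quasi-concave functions need not be quasi-concave. Radzik (2014) introduced pairwise poorly convex and concave families on intervals, and Radzik (2020) extended them to $\mathbb R^n$. Within such a family this defect disappears, which leads to minimax theorems and to equilibria of a simple form.

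Three of the four examples in Radzik (2020) are generated by translating a single function: a convex quadratic form, a cosine, and a Gaussian. In the two nonconvex examples both the shifts and the domain are restricted. We keep the restriction on the shifts, take the whole space as the domain, and ask:

*How fast can a nonnegative function $g$ on $\mathbb R^n$ decay if the family $\{g(\cdot-a):|a|\le\sigma\}$ is pairwise poorly concave?*

On the line it can decay arbitrarily fast. In higher dimensions the Gaussian is extremal. We prove that if $n\ge2$ and $g\not\equiv0$ is upper semicontinuous, then

$$
\liminf_{t\to\infty}\frac{\operatorname{vol}\{g\ge e^{-t}\}}{\operatorname{vol}\{\gamma_\sigma\ge e^{-t}\}}\ge1,
\qquad\text{where }\gamma_\sigma(z)=e^{-|z|^2/2\sigma^2}. \tag{1}
$$

For $n\ge3$, the ratio tends to $1$ only if $\log g\sim\log\gamma_\sigma$ at infinity. The proofs use only the quasi-concavity of nonnegative combinations of two of the translates.

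The good behaviour of the Gaussian itself is well known. A mixture of two translates of $\gamma_\sigma$ at distance at most $2\sigma$ is unimodal (Behboodian (1970), for $n=1$) and even log-concave (see Cule, Samworth and Stewart (2010)). Preservation of unimodality under convolution was characterized on the line by Ibragimov (1956), while Sherman (1955) showed that in the plane a convolution of symmetric quasi-concave functions need not be quasi-concave. For power concavity of convolutions see O'Hara and Sakata (2020). Criteria for sums are known in one variable (Quah and Strulovici (2012), Radzik (2014)) and for separate variables (Debreu and Koopmans (1982); see also Lara (2026)). We know of no earlier bound on the rate of decay, sharp or not, deduced from quasi-concavity of mixtures.

Section 2 contains definitions and elementary facts. Section 3 treats log-concave mixtures on the line, and Section 4 derives from this a maximum principle in the plane. In Section 5 we combine that principle with the curve shortening flow to prove (1). Examples are given in Section 6, unrestricted shifts are discussed in Section 7, and Section 8 applies the main theorem to games.

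**2. Definitions and basic properties.** A *triple* is a system $(u_1,u_2,u_3)$ of distinct points of $\mathbb R^n$ with $u_2$ on the segment $[u_1,u_3]$. A *mixture* of a family of functions is a finite linear combination of its members with nonnegative coefficients. We put $\log0=-\infty$, and $\sigma>0$ is fixed.

DEFINITION 1 (Radzik (2020)). A real function $g$ on $\mathbb R^n$ is *poorly concave* if for every triple there is $p\in(0,1)$ with

$$
g(u_2)\ge p\,g(u_1)+(1-p)\,g(u_3). \tag{2}
$$

A family is *pairwise poorly concave* if, for any two members and any triple, one such $p$ serves both members. Reversing (2) gives the corresponding *convex* notions.

The following facts are contained in Theorems 6 and 13 of Radzik (2020). We need them only for the examples.

PROPOSITION 1.

(a) *A continuous function on $\mathbb R$ is poorly concave if, for some $c\le d$, it is strictly increasing on $(-\infty,c]$, constant on $[c,d]$ and strictly decreasing on $[d,\infty)$.*

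(b) *Two poorly concave functions $g,h$ form a pairwise poorly concave family if and only if $\alpha g+\beta h$ is poorly concave for all $\alpha,\beta>0$.*

Poor concavity can be lost in a limit, so we also allow $p=0$ and $p=1$. Such weights occur in the B-vex functions of Bector and Singh (1991). The next statement is a variant of Lemma 2 of Radzik (2020).

PROPOSITION 2. *For a family $\mathcal F$ of real functions on $\mathbb R^n$ the following are equivalent:*

(i) *every mixture of $\mathcal F$ is quasi-concave;*

(ii) *every mixture of two members of $\mathcal F$ is quasi-concave;*

(iii) *for every triple there is $p\in[0,1]$ such that (2) holds for all $g\in\mathcal F$.*

*In particular, a pairwise poorly concave family satisfies* (i)–(iii).

*Proof.* Fix a triple and consider the convex cone in $\mathbb R^2$ generated by the vectors
$$(g(u_1)-g(u_2),\ g(u_3)-g(u_2)),\qquad g\in\mathcal F.$$
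Condition (i) says that for every triple this cone misses the open positive quadrant. Each vector of the cone is a nonnegative combination of two generators, so (i) and (ii) are equivalent. The separation theorem gives the equivalence of (i) and (iii). Finally, a pairwise poorly concave family clearly satisfies (ii). ■

DEFINITION 2. For $D\subset\mathbb R^n$, let $Q(D)$ be the class of all $g:\mathbb R^n\to[0,\infty)$ such that $\{g(\cdot-a):a\in D\}$ satisfies (i)–(iii). When $D=\{|a|\le\sigma\}$ we write $Q_\sigma$.

PROPOSITION 3.

(a) *$Q(D)$ is closed under multiplication by positive constants and under finite-valued pointwise limits of nets.*

(b) *If $g\in Q(D)$, $z_0\in\mathbb R^n$, and $\Lambda:\mathbb R^m\to\mathbb R^n$ is linear with $\Lambda(D')\subset D$, then $g(z_0+\Lambda\,\cdot)\in Q(D')$.*

(c) *If $g\in Q(D)$ and $c>0$, then $\min\{g,c\}\in Q(D)$.*

*Proof.* Parts (a) and (b) follow from (i). Part (c) follows from (iii), since (2) is preserved when a nondecreasing concave function is applied to $g$. ■

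For a given $g$ we write
$$K_t:=\{z:g(z)\ge e^{-t}\},\qquad t\in\mathbb R.$$
If $g\in Q_\sigma$ is upper semicontinuous, these sets are closed and convex.

**3. Log-concave mixtures on the line.** On the line, quasi-concavity of mixtures does not restrict the rate of decay, but log-concavity does.

THEOREM 1. *Let $\delta>0$ and let $\psi:\mathbb R\to[0,\infty)$, $\psi\not\equiv0$. If $\alpha\psi+\beta\psi(\cdot-\delta)$ is log-concave for all $\alpha,\beta\ge0$, then*
$$\limsup_{x\to\infty}\frac{-\log\psi(x)}{x^2}\le\frac2{\delta^2}.$$

*Proof.* The set $\{\psi>0\}$ is an interval. Suppose that its supremum $b$ is finite. Choose $x_1>b-\delta$ with $\psi(x_1)>0$, put $x_3=x_1+\delta$, and take $x_2\in(b,x_3)$. As $N\to\infty$, the function $N\psi+\psi(\cdot-\delta)$ tends to infinity at $x_1$. It has a fixed value at $x_2$ and a fixed positive value at $x_3$. This contradicts log-concavity, so $b=\infty$.

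Translating $\psi$ or multiplying it by $e^{-\lambda x}$ affects neither the assumption nor the conclusion. We may therefore assume that the convex function $V=-\log\psi$ is finite on $(-2\delta,\infty)$ and nondecreasing on $[-\delta,\infty)$. Let $V'$ be its right derivative, and put
$$M(x)=V(x)-V(x-\delta),\qquad x\ge0.$$
Then $M$ is locally Lipschitz and $M(x)\ge\delta V'(x-\delta)\ge0$.

For almost every $x>0$, the function $V'$ is differentiable at both $x$ and $x-\delta$. Fix such an $x$ and take $\alpha=1/\psi(x)$ and $\beta=1/\psi(x-\delta)$. The logarithm of the mixture has a second order expansion at $x$, with second derivative
$$\tfrac14M'(x)^2-\tfrac12\,[V''(x)+V''(x-\delta)].$$
This number is nonpositive. Integrate over $[0,T]$, and recall that the integral of $V''$ does not exceed the increment of $V'$. With the Cauchy–Schwarz inequality we obtain, for almost every $T>0$,
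$$
\frac{(M(T)-M(0))^2}{T}\le\int_0^TM'(x)^2\,dx\le2[V'(T)+V'(T-\delta)]\le2M'(T)+\frac4\delta M(T).
$$
Hence $q(T)=M(T)/T$ satisfies, almost everywhere,

$$
q'\ge\frac q2\Big(q-\frac4\delta-\frac{2M(0)+2}{T}\Big). \tag{3}
$$

Let $\eta>0$, and suppose that $q(T_0)\ge4/\delta+2\eta$ for some $T_0\ge(2M(0)+2)/\eta$. By (3), $q$ increases on $[T_0,\infty)$ and satisfies $q'\ge cq^2$ there with a constant $c>0$. Then $1/q$ eventually becomes negative, which is absurd.

Thus $\limsup q\le4/\delta$. It follows that $\limsup V'(x)/x\le4/\delta^2$, and integration completes the proof. ■

**4. A maximum principle in the plane.** In this section $n=2$ and $z=(x,y)$. We first study a model situation in which vertical shifts are unrestricted. Put
$$E(x,y)=e^{-y-x^2/2},\qquad S_r=[-r,r]\times\mathbb R.$$
Cluster points of sequences of functions are taken in the product space $[0,\infty]^{\mathbb R^2}$, which is compact by Tychonoff's theorem.

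LEMMA 1. *If $r>1$, $G\in Q(S_r)$ and $G\le E$, then $G\equiv0$.*

*Proof.* Suppose that $G(z_0)>0$. The quasi-concave function $G+G(\cdot-(0,1))$ is at least $G(z_0)$ on the segment from $z_0$ to $z_0+(0,1)$. So $G$ has a positive integral over the vertical line through $z_0$.

Let $P=G/E\le1$. For $\varepsilon>0$ define
$$
P_\varepsilon(x,y)=\int_{\mathbb R}P(x,y-b)e^{-\varepsilon|b|}\,db,
\qquad
G_\varepsilon=EP_\varepsilon .
$$
Then $m_\varepsilon:=\sup P_\varepsilon\in(0,2/\varepsilon]$, and

$$
P_\varepsilon(x,y+b)\le e^{\varepsilon|b|}P_\varepsilon(x,y)\qquad\text{for all }x,y,b. \tag{4}
$$

Moreover,
$$G_\varepsilon(x,y)=\int_{\mathbb R}G(x,y-b)e^{-b-\varepsilon|b|}\,db.$$
On each vertical line $G$ is quasi-concave and locally bounded, hence locally Riemann integrable. The Riemann sums of the last integral over bounded intervals are mixtures of vertical translates of $G$. They belong to $Q(S_r)$, because $S_r$ is invariant under vertical shifts. Applying Proposition 3(a) twice gives $G_\varepsilon\in Q(S_r)$.

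Choose $(x_\varepsilon,y_\varepsilon)$ at which $P_\varepsilon\ge m_\varepsilon/2$, and let
$$A_\varepsilon(x,y)=(x_\varepsilon+x,\ y_\varepsilon+y-x_\varepsilon x).$$
The linear part of $A_\varepsilon$ preserves $S_r$, and $E\circ A_\varepsilon=E(x_\varepsilon,y_\varepsilon)E$. Therefore
$$H_\varepsilon:=E\cdot(P_\varepsilon\circ A_\varepsilon)/m_\varepsilon\in Q(S_r),\qquad H_\varepsilon\le E,\qquad H_\varepsilon(0)\ge\tfrac12.$$

Let $H$ be a cluster point of the sequence $(H_{1/k})$. It has the same three properties, and by (4) the ratio $H/E$ does not depend on $y$. Thus
$$H(x,y)=e^{-y}\psi(x),\qquad \psi(0)\ge\tfrac12,\qquad\psi(x)\le e^{-x^2/2}.$$
For $\alpha,\beta\ge0$ the function $e^{-y}[\alpha\psi(x+r)+\beta\psi(x-r)]$ is quasi-concave. Its superlevel set at height $1$ is the hypograph of the logarithm of the bracket, so the bracket is log-concave. Theorem 1 with $\delta=2r$ now gives $1/2\le1/(2r^2)$, a contradiction. ■

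For a $C^2$ function $\Phi$ with $\nabla\Phi(z)\ne0$, let $\Phi_{ee}(z)$ denote its second derivative at $z$ along a unit vector $e$ orthogonal to $\nabla\Phi(z)$. The use of test functions below is borrowed from the viscosity theory of curvature flows (Chen, Giga and Goto (1991), Evans and Spruck (1991)).

THEOREM 2. *Let $\Phi$ be of class $C^2$ in a neighbourhood $N$ of $z_0$, with $\nabla\Phi(z_0)\ne0$ and $\Phi_{ee}(z_0)>\sigma^{-2}$. Then there are no sequences $g_k\in Q_\sigma$, $R_k\to\infty$ and $z_k\to z_0$ such that $g_k(R_kz_k)>0$ and the function*
$$z\mapsto\log g_k(R_kz)+R_k^2\Phi(z)$$
*attains its maximum over $N$ at $z_k$.*

*Proof.* Suppose such sequences exist. For large $k$ write $\nabla\Phi(z_k)=L_k\nu_k$ with $L_k>0$ and $|\nu_k|=1$. Let $e_k\perp\nu_k$ be a unit vector, and let $h_k=\Phi_{ee}(z_k)$. Then $L_k\to|\nabla\Phi(z_0)|>0$ and $h_k\to h>\sigma^{-2}$. Define
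$$
\Lambda_k(x,y)=\frac{x}{\sqrt{h_k}}\,e_k+\frac{y}{R_kL_k}\,\nu_k,
\qquad
G_k=\frac{g_k(R_kz_k+\Lambda_k\,\cdot)}{g_k(R_kz_k)}.
$$
For fixed $(x,y)$, Taylor's formula gives
$$R_k^2\big[\Phi(z_k+\Lambda_k(x,y)/R_k)-\Phi(z_k)\big]\to y+x^2/2.$$
By maximality, $\limsup_kG_k\le E$ pointwise. Also $G_k(0)=1$.

Fix $r$ with $1<r<\sigma\sqrt h$. For $(x,y)\in S_r$ we have $|\Lambda_k(x,y)|\to|x|/\sqrt h<\sigma$. By Proposition 3(b), for every finite $D\subset S_r$ we get $G_k\in Q(D)$ for all large $k$. Hence a cluster point $G$ of $(G_k)$ belongs to $Q(S_r)$ and satisfies $G\le E$ and $G(0)=1$. This contradicts Lemma 1. ■

The next lemma deals with long and thin superlevel sets. Its test function is built from the translating solution of the curve shortening flow found by Mullins (1956).

LEMMA 2. *For $0<\eta\le1$ there are $c,W_0>0$, depending only on $\eta$ and $\sigma$, with the following property. Let $g\in Q_\sigma$ be upper semicontinuous, let $x_1<x_2$, and let $I$ be a closed interval of length $W\ge W_0$. If*
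$$K_t\cap\{x\ge x_1\}\subset[x_1,x_2]\times I,$$
*then*
$$K_{t-\Delta}\subset\{x<x_1+cW\},\qquad\text{where }\Delta=\frac{(1+\eta)^2}{\pi\sigma^2}\,W(x_2-x_1).$$

*Proof.* Put $\ell=(1+\eta)/\pi$ and $A=(1+\eta)/\sigma^2$. For $|y|<(1+\eta)/2$ let
$$\varphi(y)=-\ell\log\cos(y/\ell),\qquad\Phi(x,y)=A\ell\,(x+\varphi(y)).$$
Then $\nabla\Phi=A\ell\,(1,\tan(y/\ell))$ and $\Phi_{ee}=A>\sigma^{-2}$. Set $c=1+\varphi(1/2+\eta/4)$.

We may assume that $I$ is centred at $0$. Put $L=A\ell W$, so that $\Delta=L(x_2-x_1)$. We have

$$
Lx\le W^2\Phi(z/W)\le L\,(x+(c-1)W)\qquad\text{for }|y|\le(1/2+\eta/4)W. \tag{5}
$$

Suppose that $K_{t-\Delta}$ contains a point $z^*$ with abscissa at least $x_1+cW$. By Proposition 3(c), $\hat g=\min\{g,e^{\Delta-t}\}$ belongs to $Q_\sigma$. The function $F(z)=\log\hat g(z)+W^2\Phi(z/W)$ attains its maximum over the compact set $K_t\cap\{x\ge x_1\}$ at some point $\hat z=(\hat x,\hat y)$. By (5),

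$$
F(\hat z)\ge F(z^*)\ge\Delta-t+L(x_1+cW)=-t+L(x_2+cW). \tag{6}
$$

On the other hand, $F(\hat z)\le\Delta-t+L(\hat x+(c-1)W)$, so $\hat x\ge x_1+W$. The disc of radius $\eta W/4$ about $\hat z$ therefore lies in the rectangle
$$x_1\le x\le x_2+W,\qquad|y|\le(1/2+\eta/4)W.$$
At points of this disc outside $K_t$, (5) gives $F<-t+L(x_2+cW)$. In view of (6), $\hat z$ maximizes $F$ over the whole disc.

Suppose that this happens for a sequence of data with $W\to\infty$. A horizontal translation changes $\Phi$ only by a constant, so we may assume that $\hat x=0$. Along a subsequence, $\hat z/W$ converges to a point $z_0\in\{0\}\times[-1/2,1/2]$. This contradicts Theorem 2, applied to the functions $\hat g$ with $R=W$ and with $N$ the disc of radius $\eta/8$ about $z_0$. ■

**5. The main theorem.** We shall use the following classical result of Gage and Hamilton (1986). The area of a plane set $\Omega$ is denoted by $|\Omega|$.

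PROPOSITION 4 (Gage–Hamilton theorem). *Let $\Omega\subset\mathbb R^2$ be a convex body with smooth boundary of positive curvature. There is a smooth family of closed convex curves $\Gamma_\tau$ of positive curvature, $0\le\tau<|\Omega|/2\pi$, with $\Gamma_0=\partial\Omega$, which move inwards with normal speed equal to their curvature and shrink to a point as $\tau\to|\Omega|/2\pi$.*

THEOREM 3. *Let $n\ge2$ and let $g:\mathbb R^n\to[0,\infty)$ be upper semicontinuous, $g\not\equiv0$. Suppose that $\{g(\cdot-a):|a|\le\sigma\}$ is pairwise poorly concave or, more generally, that $g\in Q_\sigma$. Then:*

(a) *inequality (1) holds;*

(b) *if $\limsup_{|z|\to\infty}|z|^{-2}\log g(z)\le-1/(2\sigma^2)$, then*

$$
\lim_{|z|\to\infty}\frac{\log g(z)}{|z|^2}=-\frac1{2\sigma^2}; \tag{7}
$$

(c) *if $n\ge3$ and the ratio in (1) tends to $1$, then (7) holds.*

We first prove two lemmas about the plane.

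LEMMA 3. *Let $n=2$, and let $g\in Q_\sigma$ be upper semicontinuous, $g\not\equiv0$. If all the sets $K_t$ have finite area, then they are compact, and every disc lies in $K_t$ for large $t$.*

*Proof.* Let $Z=\{g>0\}$. For $|a|\le\sigma$ the sets
$$
Z\cup(Z+a)=\{g+g(\cdot-a)>0\},\qquad
Z\cup(K_t+a)=\bigcup_{N\ge1}\{Ng+g(\cdot-a)\ge e^{-t}\}
$$
are convex, and so are their closures. The first set shows that $Z$ is not contained in a line. Hence $K_t$ has interior points for large $t$. A convex set with interior points and finite area is bounded, so all $K_t$ are compact.

Suppose that $\overline Z$ contains no line. Then it has an exposed point $z$. Take $a\ne0$ parallel to a line which meets $\overline Z$ only at $z$. This line meets the convex set $\overline Z\cup(\overline Z+a)$ in exactly two points, which is impossible.

So if $\overline Z\ne\mathbb R^2$, then $\overline Z$ is a strip or a half-plane. Let $a$ be an outer normal of length $\sigma$ to one of its boundary lines. For large $t$, the set $K_t+a$ has a point $z$ beyond that line. The closed convex set $\overline Z\cup(K_t+a)$ then contains the parallel line through $z$. This line misses $\overline Z$, so it lies in the compact set $K_t+a$, a contradiction.

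Thus the convex set $Z$ is dense, and hence $Z=\mathbb R^2$. The vertices of any square lie in $K_t$ for large $t$, and then so does the square. ■

LEMMA 4. *Let $n=2$, and let $g\in Q_\sigma$ be upper semicontinuous with $g(0)=1$. Then*
$$\liminf_{t\to\infty}|K_t|/t\ge2\pi\sigma^2.$$

*Proof.* Suppose that for some $\theta<1$ and some $t_k\to\infty$,

$$
|K_{t_k}|\le2\pi\sigma^2\theta\,t_k. \tag{8}
$$

Then Lemma 3 applies; in particular, $g$ is bounded. Put $R_k=\sqrt{t_k}$ and $C_k=K_{t_k}/R_k$. Each $C_k$ contains $0$. After passing to a subsequence, there are two cases.

CASE 1: *the sets $C_k$ are uniformly bounded.* By Blaschke's selection theorem we may assume that they converge to a compact convex set $C$, and $|C|<2\pi\sigma^2$. Choose $\Omega$ as in Proposition 4 with
$$C\subset\operatorname{int}\Omega,\qquad T:=|\Omega|/2\pi<\sigma^2.$$
Let $\omega$ be the point to which the curves $\Gamma_\tau$ shrink. Translating $\Omega$ slightly if necessary, we may assume that $\omega\ne0$.

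Define $w=\tau$ on $\Gamma_\tau$ and $w(\omega)=T$. Since the speed of the curves is positive, $w$ is continuous on $\Omega$ and smooth on $\operatorname{int}\Omega\setminus\{\omega\}$. On the latter set, if $\kappa$ denotes the curvature of the level curve,
$$|\nabla w|=1/\kappa,\qquad w_{ee}=-\kappa|\nabla w|=-1.$$

Choose $A$ with $\sigma^{-2}<A<1/T$, and let $z_k$ maximize over $\Omega$ the upper semicontinuous function
$$F_k(z)=R_k^{-2}\log g(R_kz)-Aw(z).$$
We have $F_k(0)=-Aw(0)>-1$, whereas $F_k<-1$ outside $C_k$. So $z_k\in C_k$, and we may assume that $z_k\to z_0\in C$. Since $g$ is bounded, the inequality $F_k(z_k)\ge F_k(0)$ gives $w(z_0)\le w(0)<T$ in the limit. Thus $z_0\ne\omega$, and Theorem 2 with $\Phi=-Aw$ gives a contradiction.

CASE 2: $\operatorname{diam}C_k\to\infty$. Fix $\eta\in(0,1]$ and a positive integer $m$ such that

$$
(1+\eta)^3(1+40/m)\,\theta<1, \tag{9}
$$

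and take $c,W_0$ from Lemma 2. Write $K=K_{t_k}$ and $d=\operatorname{diam}K$. By an orthogonal change of coordinates depending on $k$, we arrange that a diameter of $K$ is horizontal and that $|K\cap\{x\ge0\}|\le|K|/2$.

Let $b$ be the length of the projection of $K$ onto the $y$-axis. Then $|K|\ge bd/2$. Lemma 3 gives $b\to\infty$, and (8) gives $b/d\le2|K|/d^2\to0$. Put $s=d/m$, and let $k$ be so large that $b\ge W_0$ and $cb\le\eta s$.

For $j=1,\dots,m+1$, let $b_j$ be the length of the projection onto the $y$-axis of
$$K\cap\{(j-2)s\le x\le js\},$$
with $b_j=0$ if this set is empty. Put $W_j=\max\{b_j,W_0\}\le b$.

Suppose that $t\le t_k$ and $K_t\subset\{x<js\}$. Apply Lemma 2 with $W=W_j$, $x_2=js$ and $x_1=(j-1)s-cW_j\ge(j-2)s$. It gives
$$K_{t-\Delta_j}\subset\{x<(j-1)s\},\qquad\text{where }\Delta_j=\frac{(1+\eta)^3}{\pi\sigma^2}\,sW_j.$$
Start from $K\subset\{x<(m+1)s\}$ and use this successively for $j=m+1,\dots,1$. The last set obtained does not contain $0$. Since $g(0)=1$, we conclude that

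$$
t_k<\sum_{j=1}^{m+1}\Delta_j. \tag{10}
$$

It remains to estimate $\sum sb_j$. The upper and lower boundaries of $K$ are graphs of a concave and a convex function, each of total variation at most $2b$. If $[(j-1)s,js]$ lies in their domain, then $sb_j$ is at most the area of the part of $K$ over this interval, plus $s$ times the sum of their oscillations over the part of $[(j-2)s,js]$ in that domain. These oscillations add up to at most $8b$. At most two other indices have $b_j>0$. Consequently,
$$
\sum_jsW_j\le\frac{|K|}2+10bs+2W_0d\le\frac{|K|}{2}\Big(1+\frac{40}m+\frac{8W_0}b\Big).
$$
Together with (8) and (10), this yields
$$1<(1+\eta)^3\big(1+40/m+8W_0/b\big)\,\theta,$$
which contradicts (9) for large $k$. ■

*Proof of Theorem 3.* Translating $g$ and multiplying it by a positive constant affect none of the assertions, so let $g(0)=1$. For $t>0$ put $C_t=K_t/(\sigma\sqrt{2t})$, and for unit vectors $\xi$ let
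$$\rho_t(\xi)=\sup\{r\ge0:r\xi\in C_t\}\in[0,\infty].$$
Write $\langle\cdot\rangle$ for the mean over the unit sphere. The ratio in (1) equals $\langle\rho_t^n\rangle$.

The restriction of $g$ to any plane through $0$ satisfies the assumptions of Lemma 4. Hence the mean of $\rho_t^2$ over any great circle has lower limit at least $1$. Averaging over great circles and using Fatou's lemma, we get

$$
\liminf_{t\to\infty}\langle\rho_t^2\rangle\ge1. \tag{11}
$$

Since $\langle\rho_t^n\rangle\ge\langle\rho_t^2\rangle^{n/2}$, this proves (a).

We claim that in cases (b) and (c), $\rho_t\to1$ in measure. In case (b) we have $\sup\rho_t\le1+o(1)$, and the claim follows from (11). In case (c) consider
$$J(r)=r^n-1-\tfrac n2(r^2-1),\qquad r\ge0.$$
For $n\ge3$ this function is nonnegative and bounded away from zero outside every neighbourhood of $1$. By (11), $\langle J(\rho_t)\rangle\to0$, which proves the claim.

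Let $B$ be the unit ball and $0<\varepsilon<1/2$. By the claim, any given neighbourhood of a unit vector meets $C_t$ for large $t$. Using finitely many such neighbourhoods and convexity, we get $(1-\varepsilon)B\subset C_t$ for large $t$.

If such a $C_t$ had a point outside $(1+\varepsilon)B$, it would contain the convex hull of that point and $\frac12B$. Then $\rho_t\ge1+\varepsilon/2$ on a spherical cap of size independent of $t$. The claim excludes this for large $t$. Therefore
$$(1-\varepsilon)\sigma\sqrt{2t}\,B\subset K_t\subset(1+\varepsilon)\sigma\sqrt{2t}\,B$$
for all large $t$, and (7) follows. ■

REMARK 1. For smooth radial functions there is a short argument with a stronger conclusion. Let $n\ge2$ and $g(z)=\psi(|z|^2/2)\in Q_\sigma$ with $\psi\in C^2$. In a coordinate plane, the function $x\mapsto g(x-\sigma,y)+g(x+\sigma,y)$ is even and quasi-concave, so it has a maximum at $0$. This gives $\psi'+\sigma^2\psi''\le0$ on $[\sigma^2/2,\infty)$. Thus $\psi+\sigma^2\psi'$ is nonincreasing there, and it cannot become negative because $\psi\ge0$. Hence $g/\gamma_\sigma$ is nondecreasing in $|z|$ for $|z|\ge\sigma$.

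**6. Examples.** The first example, which shows that Theorem 3 is sharp, rests on the known computation mentioned in the Introduction.

EXAMPLE 1. Let $G=\sum w_i\gamma_\sigma(\cdot-a_i)$ with $w_i>0$ and $|a_i|\le\sigma$. For a unit vector $v$,
$$\partial_v^2\log G(z)=-\sigma^{-2}+\sigma^{-4}\operatorname{Var}(a_i\cdot v)\le0,$$
where the variance is taken with probabilities proportional to $w_i\gamma_\sigma(z-a_i)$. So $G$ is positive and log-concave. A weighted geometric mean of two positive numbers, with positive weights, is also a convex combination of them with positive weights. Hence $G$ is poorly concave. By Proposition 1(b), the family $\{\gamma_\sigma(\cdot-a):|a|\le\sigma\}$ is pairwise poorly concave on $\mathbb R^n$.

EXAMPLE 2. Nondecreasing concave transformations preserve (2). Therefore $\gamma_\sigma/(1+\gamma_\sigma)$ and $\gamma_\sigma(1-\log\gamma_\sigma)$ also satisfy the assumptions of Theorem 3, and for both the ratio in (1) tends to $1$. So in parts (b) and (c) one cannot conclude that $g$ is exactly Gaussian.

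EXAMPLE 3. Let $n=1$. Let $g$ be even, positive and continuous, strictly decreasing on $[0,\infty)$ and concave on $[-2\sigma,2\sigma]$. Every nonzero mixture of its translates with $|a|\le\sigma$ is strictly increasing on $(-\infty,-\sigma]$, concave on $[-\sigma,\sigma]$ and strictly decreasing on $[\sigma,\infty)$. By Proposition 1, these translates form a pairwise poorly concave family. Such a $g$ may decay as fast as we please, so Theorem 3 fails for $n=1$.

EXAMPLE 4. Let $n\ge2$ and $q>2$. The function $\exp(-|z|^q)$ is log-concave, but by Theorem 3 it belongs to no class $Q_\sigma$. By Proposition 2, it has arbitrarily close pairs of translates with a mixture that is not quasi-concave.

**7. Families of all translates.** We now drop the restriction on the shifts. The functions concerned are then unbounded, and we use the convex terminology. Put $s_c(t)=(e^{ct}-1)/c$ for $c\ne0$ and $s_0(t)=t$. The comparison of ratios in the next proof adapts the one-dimensional criteria of Quah and Strulovici (2012) and Radzik (2014).

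THEOREM 4. *Let $n\ge1$ and let $f$ be a continuous function on $\mathbb R^n$ with a nonempty bounded sublevel set. The family of all translates of $f$ is pairwise poorly convex if and only if for every unit vector $v$ there is $c\in\mathbb R$ such that, for all $z$, $f(z+tv)$ is a convex function of $s_c(t)$. If this holds and $f(z)\le e^{o(|z|)}$ as $|z|\to\infty$, then $f$ is convex.*

*Proof.* ($\Leftarrow$) For a triple $u_i=z+t_iv$, define $p\in(0,1)$ by $s_c(t_2)=ps_c(t_1)+(1-p)s_c(t_3)$. This $p$ serves all translates of $f$.

($\Rightarrow$) By Proposition 2, all mixtures of translates of $f$ are quasi-convex. Passing to limits, so is $F=f*\phi$ for every smooth compactly supported $\phi\ge0$. The vectors $(\partial_vF(0),\partial_v^2F(0))$ form a convex cone. Since $\phi$ can be translated, this cone also contains the corresponding vectors at all other points. By quasi-convexity it contains no vector $(0,\beta)$ with $\beta<0$.

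Take $z_0$ in a bounded sublevel set of $f$. Then $f(z_0+tv)>f(z_0)$ for large $|t|$, so first coordinates of both signs occur in the cone. If $(\alpha_1,\beta_1)$ and $(\alpha_2,\beta_2)$ belong to it and $\alpha_1>0>\alpha_2$, then so does $(0,\beta_1/\alpha_1-\beta_2/\alpha_2)$. Hence some real $c$ separates the two sets of ratios, and $\partial_v^2F\ge c\,\partial_vF$ everywhere, for every $F$. This means that $F(z+tv)$ is convex in $s_c(t)$. Letting $\phi$ run through an approximate identity gives the same for $f$.

Finally, if $c\ne0$, convexity in $s_c(t)$ gives $f(z_0+tv)\ge\varepsilon e^{ct}$ for some $\varepsilon>0$ as $ct\to\infty$. The growth condition therefore forces $c=0$ for every $v$. ■

REMARK 2. Some growth condition is needed. The function $f(z)=e^{|z|^2}-3e^{z_1}$ satisfies $\partial_v^2f\ge v_1\partial_vf$ for all unit vectors $v$, so its translates form a pairwise poorly convex family. It is not convex, since $\partial_1^2f(0)=-1$.

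**8. Application to a location game.** Let $X\subset\mathbb R^n$ be a closed segment, let $a_1,a_2\in\mathbb R^n$ be two sites, and let $b_1,b_2\in\mathbb R$. Player I chooses a location $z\in X$. Player II chooses $i\in\{1,2\}$ and pays Player I the amount $g(z-a_i)+b_i$. We say that *Player I needs randomization* if
$$\sup_\mu\min_i\int_X[g(z-a_i)+b_i]\,d\mu(z)>\max_{z\in X}\min_i\,[g(z-a_i)+b_i],$$
where $\mu$ ranges over the probability measures on $X$.

THEOREM 5. *Let $n\ge2$, and let $g\not\equiv0$ be nonnegative, continuous and quasi-concave on $\mathbb R^n$. If (1) fails, then Player I needs randomization in some game with $|a_1|,|a_2|\le\sigma$. For $g=\gamma_\sigma$ there is no such game.*

*Proof.* If (1) fails, then $g\notin Q_\sigma$ by Theorem 3. By Proposition 2 there are translates $g_i=g(\cdot-a_i)$ with $|a_i|\le\sigma$, a triple, and $\alpha,\beta\ge0$ such that
$$\alpha A_1+\beta A_2>0,\qquad\alpha B_1+\beta B_2>0,$$
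where $A_i=g_i(u_1)-g_i(u_2)$ and $B_i=g_i(u_3)-g_i(u_2)$.

Since $g_i$ is quasi-concave, $A_i$ and $B_i$ are not both positive. After renumbering, $A_1>0\ge B_1$ and $B_2>0\ge A_2$. The two inequalities then give $A_1B_2>A_2B_1$. Hence there is $p\in(0,1)$ with $pA_i+(1-p)B_i>0$ for $i=1,2$.

Take $X=[u_1,u_3]$ and $b_i=-g_i(u_2)$. The strategy $p\delta_{u_1}+(1-p)\delta_{u_3}$ guarantees a positive payoff. No pure strategy does, because quasi-concavity gives $g_1\le g_1(u_2)$ on $[u_2,u_3]$ and $g_2\le g_2(u_2)$ on $[u_1,u_2]$.

Now let $g=\gamma_\sigma$. The expected payoff is continuous, quasi-concave in $z$ by Example 1, and affine in the mixed strategy of Player II. Both variables range over compact convex sets. Under these conditions the theorem of Sion (1958) allows the maximum and the minimum to be interchanged, so Player I has an optimal pure strategy. ■

In particular, if such a $g$ decays faster than every Gaussian, then randomization is needed in games with arbitrarily close sites.

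**9. Concluding remarks.** In dimension two and higher, pairwise poor concavity of the translates by vectors of length at most $\sigma$ forces tails at least as heavy as those of $\gamma_\sigma$, in the sense of (1). Two finer questions remain open.

First, Theorem 3 is sharp on the logarithmic scale only. We do not know whether an upper semicontinuous $g\in Q_\sigma$ with $g=o(\gamma_\sigma)$ at infinity must vanish when $n\ge2$. This would be an exact counterpart of the theorem of Hardy (1933) on Fourier transforms, and Remark 1 supports it. Second, we do not know whether Theorem 3(c) holds for $n=2$.
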